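\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf A Least-Squares Proof of Composite Learning and Synchronization for Multi-Robot Systems with Uncertain Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking and learning theorem of Jandaghi et al.\ for networks of manipulators with unknown mass, Coriolis and gravity terms. The controller is unchanged. As in that work, the leader is bounded and roots a spanning tree, and the neural network inputs stay in a compact set. Boundedness and exponential practical tracking are proved for all gains. For learning, we specify the choice of design parameters that the original statement leaves open: a sufficiently small leakage $\sigma$ and a feedback gain of order $1/\sigma$. One integration by parts then shows that the adaptation law performs approximate gradient descent on a ridge regression cost, and completing the square gives the weight and identification errors. No stability theorem for persistently excited systems is used. The weight and pointwise bounds have constants that depend on the neural network, whereas the long-run root-mean-square error can be brought below any number exceeding the ideal approximation error.
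\end{abstract}

\section{INTRODUCTION}
Teams of manipulators that work under water or in space seldom have reliable models. It is therefore useful for a controller to learn each robot's dynamics while keeping the team synchronized. Jandaghi et al.\ \cite{source} proposed a two-layer scheme for this purpose, which removes the known mass matrix required in \cite{dong}. Their main result \cite[Theorem 2]{source} asserts boundedness, tracking, convergence of the local weights of a Radial Basis Function (RBF) Neural Network (NN), and identification along the trajectory.

The difficult assertion is the one about learning. Its proof in \cite{source} follows deterministic learning theory \cite{wanghill}. The closed loop is treated as periodic and split into near and remote neurons. A theorem on partial persistent excitation (PE), which goes back to \cite{knw}, is applied to the near part. Exponential stability and robustness of the resulting time-varying system are then taken from \cite{wanghill,yuanwang}. Along this route, an unknown input gain has been handled by a further state transformation and a large feedback gain \cite{liu}. The recent work \cite{edl} obtains weight convergence from a direct Lyapunov estimate, but it adds stored data to the adaptation law and assumes a known input matrix.

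In this study, we keep the controller of \cite{source} and compare its weights with the ridge regression fit of the dynamics along the leader's orbit. For small leakage $\sigma$ and feedback gain of order $1/\sigma$, the leakage alone makes the weights contract toward this fit. The analysis of the dynamics therefore involves no excitation, no splitting of neurons and no periodicity of the closed loop. The ideal weights enter only at the end, through one quadratic identity. Excitation is needed only to read off individual weights, and we prove the required fact directly. The resulting weight bound covers every set of neurons that is PE along the leader's orbit and, as in \cite{source}, includes a term for the remaining neurons.

Several of the ideas are classical. Averaging around tuned parameters is developed in \cite{anderson,mason} and is applied to leakage in \cite{rey}. The correspondence between leakage and ridge regression is noted in \cite{gaudio}. The energy estimate is of the type introduced in \cite{slotine}, and regressors evaluated on the desired trajectory appear in \cite{sadegh}. Our contribution is to turn these ideas into a direct proof for the present closed loop, without invoking an averaging theorem.

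\section{PRELIMINARIES AND PROBLEM STATEMENT}
\subsection{Notation and Graph Theory}
We write $|\cdot|$ for the Euclidean and induced norms, $\otimes$ for the Kronecker product, and $\mathbb S^n_+$ for the symmetric positive definite $n\times n$ matrices. A digraph has weights $a_{ij}\ge0$, positive when node $i$ receives from node $j\ne i$. Its Laplacian has diagonal entries $\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$. If the digraph has a directed spanning tree, zero is a simple eigenvalue of the Laplacian and the other eigenvalues have positive real parts \cite{ren}.

A \emph{trigonometric polynomial} is a finite sum of terms $ae^{\mathrm i\omega t}$ with real frequencies $\omega$. Any continuous function $\varphi(t)$ of a real vector trigonometric polynomial is almost periodic, so it has the following two properties \cite{bohr}. Both are immediate in the periodic case.
\begin{itemize}
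\item[(B1)] As $L\to\infty$, the mean $L^{-1}\int_t^{t+L}\varphi$ converges to a constant $\av{\varphi}$, uniformly in $t$.
\item[(B2)] $\|\varphi\|:=\av{|\varphi|^2}^{1/2}$ vanishes only if $\varphi\equiv0$.
\end{itemize}

\subsection{Radial Basis Function NNs}
Consider $p$ neurons $s_j(Z)=\exp(-|Z-\mu_j|^2/\eta_j^2)$, each assigned to one of $n$ outputs. The centers belonging to any one output are at least $d>0$ apart. The NN is $S(Z)^TW$, where $W\in\R^p$ stacks all the weights. Row $j$ of $S(Z)\in\R^{p\times n}$ has the single nonzero entry $s_j(Z)$, in the column of its output. Thus $S$ is bounded and Lipschitz. For a continuous $H$ on a compact set $\Omega$, ideal weights $W^*$ satisfy
\begin{equation}\label{approx}
|H(Z)-S(Z)^TW^*|\le\epsilon^*,\qquad Z\in\Omega,
\end{equation}
and any $\epsilon^*>0$ is attained by a suitable NN \cite{park}.

Let $z(t)$ be a real vector trigonometric polynomial. For a nonempty set $\zeta$ of neurons, let $S_\zeta$ consist of the corresponding rows, and put
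\[
\gamma_\zeta=\lambda_{\min}\av{S_\zeta(z)S_\zeta(z)^T}.
\]
By (B1), $S_\zeta(z(t))$ is PE exactly when $\gamma_\zeta>0$. Call two neurons of the same output \emph{twins} if $s_j(z(t))/s_l(z(t))$ is constant. The independence statement below is a special case of Borel's theorem on exponentials \cite{borel}, and we include a direct proof.

\begin{lemma}\label{lem}
We have $\gamma_\zeta>0$ if and only if $\zeta$ contains no pair of twins. In particular, $\gamma_\zeta>0$ if all centers in $\zeta$ are at distance less than $d/2$ from the orbit of $z$.
\end{lemma}

\textbf{Proof.} Twins give proportional rows, so they force $\gamma_\zeta=0$. Conversely, suppose that $\zeta$ has no twins and $\gamma_\zeta=0$. Write $s_j(z(t))=e^{\psi_j(t)}$. By (B2), some neurons of one output satisfy a relation $\sum_jc_je^{\psi_j(t)}=0$ with all $c_j\ne0$. This identity extends to complex $t$. For $j\ne l$, the real trigonometric polynomial $\psi_j-\psi_l$ is nonconstant, so its highest-frequency term $ae^{\mathrm i\omega t}$ has $a\ne0$ and $\omega>0$. As $y\to+\infty$,
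\[
\operatorname{Re}(\psi_j-\psi_l)(t_0-\mathrm iy)=e^{\omega y}\big(\operatorname{Re}(ae^{\mathrm i\omega t_0})+o(1)\big).
\]
Choose a real $t_0$ with $\operatorname{Re}(ae^{\mathrm i\omega t_0})\ne0$ for each of the finitely many pairs. Then the ratio of any two terms of the relation tends in modulus to $0$ or $\infty$. One term therefore dominates all the others, a contradiction.

For the last assertion, take neurons $j\ne l$ of one output and times with $|z(t_1)-\mu_j|<d/2$ and $|z(t_2)-\mu_l|<d/2$. Both cross distances exceed $d/2$. Hence $s_j$ is larger at $t_1$ than at $t_2$ while $s_l$ is smaller, and they are not twins. \done

\subsection{Problem Statement}
The robots $i=1,\dots,N$ have joint positions $q_i\in\R^n$ and dynamics
\begin{equation}\label{robot}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
Here $M_i\in\mathbb S^n_+$ is continuously differentiable, $C_i$ and $g_i$ are continuous, and all three are unknown. The matrix $\dot M_i-2C_i$ is skew-symmetric, that is, $\dot M_i=C_i+C_i^T$. The leader, node $0$, obeys $\dot\xi_0=A_0\xi_0$ in $\R^{2n}$. Its position $q_0$ consists of the first $n$ entries of $\xi_0$.

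\begin{assumption}\label{a1}
The spectrum of $A_0$ lies on the imaginary axis, and $\xi_0$ is bounded.
\end{assumption}
\begin{assumption}\label{a2}
Node $0$ is the root of a directed spanning tree.
\end{assumption}

In \cite{source}, the spectral condition is taken to mean that the leader is bounded and periodic. We need only boundedness, which makes $q_0$ a trigonometric polynomial. Each robot is to track $q_0$ and to learn its own dynamics along the resulting motion.

\section{DISTRIBUTED ADAPTIVE CONTROL}
\subsection{First Layer: Distributed Cooperative Estimator}
With $\hat\xi_0=\xi_0$, $\hat A_0=A_0$ and $\beta_{i1},\beta_{i2}>0$, the estimator is
\begin{align*}
\dot{\hat\xi}_i&=\hat A_i\hat\xi_i+\beta_{i1}\textstyle\sum_{j=0}^Na_{ij}(\hat\xi_j-\hat\xi_i),\\
\dot{\hat A}_i&=\beta_{i2}\textstyle\sum_{j=0}^Na_{ij}(\hat A_j-\hat A_i).
\end{align*}
Its convergence is known \cite{cai,dong,source}. We include the standard argument for completeness.

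\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, the errors $\tilde A_i=\hat A_i-A_0$ and $\tilde\xi_i=\hat\xi_i-\xi_0$ decay exponentially, as do the first two derivatives of $\tilde\xi_i$.
\end{theorem}

\textbf{Proof.} For $m=1,2$, form the Laplacian with weights $\beta_{im}a_{ij}$ and with no edges into node $0$. It is block triangular, so the eigenvalues of its follower block $\mathcal L_m$ have positive real parts. With $\tilde A_b=\operatorname{diag}(\tilde A_i)$, the stacked errors satisfy $\dot{\tilde A}=-(\mathcal L_2\otimes I)\tilde A$ and
\[
\dot{\tilde\xi}=(I\otimes A_0-\mathcal L_1\otimes I)\tilde\xi+\tilde A_b(\tilde\xi+\mathbf 1\otimes\xi_0).
\]
Both constant matrices are Hurwitz. For small $\alpha>0$ we thus have $|\tilde A_b|\le ce^{-2\alpha t}$. By variation of constants, $y=e^{\alpha t}|\tilde\xi|$ satisfies $y(t)\le c'+c'\int_0^te^{-2\alpha u}y(u)\,du$, so $y$ is bounded by Gronwall's inequality. The displayed equation and its derivative give the remaining claims. \done

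\subsection{Second Layer: Decentralized Learning Control}
Fix any agent and drop its index. Let $\hat q$ be the position part of $\hat\xi$. For $\lambda>0$, define
\[
e=q-\hat q,\qquad r=\dot e+\lambda e,\qquad v=\dot q-r .
\]
The NN input is $\chi=\col(q,\dot q,v,\dot v)$, and the function to be learned is $H(\chi)=M(q)\dot v+C(q,\dot q)v+g(q)$. The control and adaptation laws of \cite{source}, with the weights of all joints stacked, are
\begin{equation}\label{law}
\tau=S(\chi)^T\hat W-Kr,\quad \dot{\hat W}=-\Gamma\big(S(\chi)r+\sigma\hat W\big),
\end{equation}
where $K\in\mathbb S^n_+$ and $\Gamma,\sigma>0$. Substitution in \eqref{robot} gives
\begin{equation}\label{loop}
M\dot r+Cr+Kr=f,\qquad f:=S(\chi)^T\hat W-H(\chi).
\end{equation}

Under perfect tracking, $\chi$ would equal $z=\col(q_0,\dot q_0,\dot q_0,\ddot q_0)$. Put $\Phi(t)=S(z(t))$ and $H_0(t)=H(z(t))$. A \emph{local set} is any set $\zeta$ of neurons with $\gamma_\zeta>0$. By Lemma \ref{lem}, the neurons at distance less than $d/2$ from the orbit qualify, as do those in any larger neighborhood that is free of twins. Let $\rho_\zeta=\sup_t|\Phi_{\bar\zeta}(t)|$ be the activation of the remaining neurons $\bar\zeta$. By (B2) and the equivalence of norms in finite dimensions, there is also a constant $\kappa$ such that
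\begin{equation}\label{kappa}
\sup\nolimits_t|\Phi(t)^TX|\le\kappa\|\Phi^TX\|,\qquad X\in\R^p .
\end{equation}
None of $\gamma_\zeta,\rho_\zeta,\kappa$ depends on the gains. The next statement is \cite[Theorem 2]{source}, with its small neighborhoods and its choice of design parameters made explicit.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix $\Gamma,\lambda>0$. Let \eqref{approx} hold on a compact set $\Omega$ large enough to contain the orbit of $z$. Consider any solution of \eqref{law}--\eqref{loop} with $\hat W(0)=0$ and $\chi(t)\in\Omega$ for all $t\ge0$, and write $k=\lambda_{\min}(K)$.

(i) For all $K\in\mathbb S^n_+$ and $\sigma>0$, all signals are uniformly bounded.

(ii) For all such gains, $e$ converges exponentially to a ball of radius $c/k$ about the origin. The constant $c$ stays bounded as long as $k$ and $\sigma k$ stay bounded away from zero.

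(iii) Fix any $0<\ell_1\le\ell_2$ and any tolerance $\nu>0$, and put
\[
R=\big(\epsilon^{*2}/\ell_1+|W^*|^2\big)^{1/2},\qquad\delta=\sqrt{\ell_2}\,R .
\]
There are $\sigma_0,c_0>0$ such that, for all gains with
\begin{equation}\label{gains}
0<\sigma\le\sigma_0,\qquad \ell_1I\le\sigma K\le\ell_2I,
\end{equation}
the following holds from the settling time $T$ of tracking onward. For $t\ge T$ and $t_b>t_a\ge T$, let either
\begin{align*}
W&=\hat W(t),&\Delta&=\nu+c_0e^{-\Gamma\sigma(t-T)},\ \text{ or}\\
W&=\bar W:=\operatorname*{mean}_{[t_a,t_b]}\hat W,&\Delta&=\nu+c_0e^{-\Gamma\sigma(t_a-T)}.
\end{align*}
Then every local set $\zeta$ satisfies
\begin{equation}\label{weights}
|W_\zeta-W^*_\zeta|\le\gamma_\zeta^{-1/2}(\delta+\rho_\zeta R)+\Delta,
\end{equation}
and the full NN satisfies
\begin{equation}\label{ident}
|S(\chi(t))^TW-H(\chi(t))|\le\epsilon^*+\kappa\delta+\Delta .
\end{equation}
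Moreover, the root mean square of the left side of \eqref{ident} over $[T,T']$ has upper limit, as $T'\to\infty$, at most $\delta+\nu$ for $\hat W$ and at most $\delta+\Delta$ for $\bar W$.
\end{theorem}

To see the size of these bounds, take any positive $w\ge|W^*|$ and choose $\ell_1=\ell_2=(\epsilon^*/w)^2$. Then $\delta\le\sqrt2\,\epsilon^*$ and $R\le\sqrt2\,w$. Up to the arbitrary tolerance $\nu$, the limiting weight, pointwise and root-mean-square errors are at most
\[
\sqrt{2/\gamma_\zeta}\,(\epsilon^*+\rho_\zeta w),\qquad(1+\sqrt2\kappa)\epsilon^*,\qquad\sqrt2\,\epsilon^* .
\]
The first two are the conclusions of \cite{source}: errors proportional to the localized and the ideal approximation error, with factors that depend on the NN. The third has an absolute constant. The tracking radius in (ii) is $O(\sigma)$.

\textbf{Proof.} On $\Omega$ we have $m_1I\le M\le m_2I$ and $|H|\le h$ for some positive constants, and $C$ and $r=\dot q-v$ are bounded. By \eqref{loop} and skew symmetry,
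\begin{equation}\label{energy}
\tfrac{d}{dt}(r^TMr)=-2r^TKr+2r^Tf .
\end{equation}

(i) Let $V=r^TMr+|\hat W|^2/\Gamma$ and $\alpha=\min\{k/m_2,2\Gamma\sigma\}$. The NN terms in $\dot V$ cancel, and $2h|r|\le k|r|^2+h^2/k$ gives
\[
\dot V=-2r^TKr-2r^TH-2\sigma|\hat W|^2\le-\alpha V+h^2/k .
\]
Hence
\begin{equation}\label{V}
V(t)\le m_2|r(0)|^2e^{-\alpha t}+h^2/(\alpha k).
\end{equation}
This bounds $\hat W$. Theorem \ref{t1} bounds the estimator states and $e$, and \eqref{law}--\eqref{loop} then bound $\tau$, $\dot{\hat W}$ and $\dot r$.

(ii) By \eqref{V}, $|\hat W|$ and $|f|$ are at most some $F$ that stays bounded when $k$ and $\sigma k$ stay bounded away from zero. The right side of \eqref{energy} is at most $-(k/m_2)r^TMr+F^2/k$, so
\begin{equation}\label{r}
|r(t)|\le\sqrt{m_2/m_1}\,\big(|r(0)|e^{-kt/(2m_2)}+F/k\big).
\end{equation}
Since $\dot e=-\lambda e+r$, claim (ii) follows with $c=\sqrt{m_2/m_1}\,F/\lambda$.

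(iii) Put $\Lambda=\sigma K$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$. They are uniform in $t\ge T$, in the solution, and in $\ell_1I\le\Lambda\le\ell_2I$. With $\tilde q=\hat q-q_0$,
\begin{equation}\label{diff}
\chi-z=\col(\tilde q+e,\ \dot{\tilde q}+\dot e,\ \dot{\tilde q}-\lambda e,\ \ddot{\tilde q}-\lambda\dot e).
\end{equation}
The settling time $T$ is any time after which the exponentially decaying terms in Theorem \ref{t1} and in (ii) are below $\sigma$. Since $k\ge\ell_1/\sigma$, for $t\ge T$ we have
\begin{equation}\label{slow}
\hat W=O(1),\qquad r,\ \chi-z,\ \dot{\hat W}=O(\sigma).
\end{equation}
Consider the ridge regression cost
\[
J(X)=\av{|\Lambda^{-1/2}(\Phi^TX-H_0)|^2}+|X|^2 .
\]
It equals $X^TGX-2b^TX+J(0)$, where
\[
G=I+\av{\Phi\Lambda^{-1}\Phi^T},\qquad b=\av{\Phi\Lambda^{-1}H_0}.
\]
The matrix $G$ is symmetric, with $G\ge I$ and $G=O(1)$. The minimizer of $J$ is $W^\circ=G^{-1}b=O(1)$.

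\emph{The weights approach $W^\circ$.} Let $[\,\cdot\,]$ denote the mean over the window from $t$ to $t+L$, where $L=\sigma^{-1/2}$. Since $\dot M=C+C^T$, equation \eqref{loop} reads
\[
r=\sigma\Lambda^{-1}\big(f+C^Tr-\tfrac{d}{dt}(Mr)\big).
\]
Multiply by $\Phi$ and take the mean. As $\dot\Phi$ is bounded and $Mr=O(\sigma)$, integration by parts gives $[\Phi\Lambda^{-1}\frac{d}{dt}(Mr)]=O(\sigma)$. Also $C^Tr=O(\sigma)$ and $(S(\chi)-\Phi)r=O(\sigma^2)$. Therefore
\[
[S(\chi)r]=\sigma[\Phi\Lambda^{-1}f]+O(\sigma^2).
\]
Throughout the window, \eqref{slow} gives $\hat W=\hat W(t)+O(\sqrt\sigma)$. Since $H$ is uniformly continuous on $\Omega$, it also gives $f=\Phi^T\hat W(t)-H_0+o(1)$. As $L\to\infty$, property (B1) yields
\[
[S(\chi)r+\sigma\hat W]=\sigma\big(G\hat W(t)-b+o(1)\big).
\]
Integrating \eqref{law} over the window, we obtain for $D=\hat W-W^\circ$ the gradient step
\[
D(t+L)=(I-\Gamma\sqrt\sigma\,G)D(t)+o(\sqrt\sigma).
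\]
For small $\sigma$, the matrix here lies between $0$ and $(1-\Gamma\sqrt\sigma)I$, and $1-\Gamma\sqrt\sigma\le e^{-\Gamma\sigma L}$. Iterate from a starting time between $T$ and $T+L$, where $D=O(1)$. Summing the geometric series gives
\begin{equation}\label{conv}
|\hat W(t)-W^\circ|\le O(1)\,e^{-\Gamma\sigma(t-T)}+o(1).
\end{equation}
Taking the mean gives the same bound for $\bar W$, with $t_a$ in place of $t$.

\emph{The fit $W^\circ$ is accurate.} Put $E=W^\circ-W^*$. Completing the square and using \eqref{approx},
\[
J(W^\circ)+E^TGE=J(W^*)\le R^2 .
\]
Since $\Lambda^{-1}\ge I/\ell_2$, it follows that
\begin{equation}\label{three}
\|\Phi^TW^\circ-H_0\|\le\delta,\quad\|\Phi^TE\|\le\delta,\quad|E|\le R .
\end{equation}
The last two inequalities give
\[
\sqrt{\gamma_\zeta}\,|E_\zeta|\le\|\Phi_\zeta^TE_\zeta\|\le\delta+\rho_\zeta R,
\]
which with \eqref{conv} proves \eqref{weights}. Finally, by \eqref{slow},
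\[
S(\chi)^TW-H(\chi)=\Phi^TW^\circ-H_0+O(|W-W^\circ|)+o(1).
\]
The function $\Phi^TW^\circ-H_0=\Phi^TE+(\Phi^TW^*-H_0)$ has root mean square at most $\delta$ by \eqref{three}. Its supremum norm is at most $\kappa\delta+\epsilon^*$ by \eqref{kappa}, \eqref{three} and \eqref{approx}. Now apply \eqref{conv}, and choose $\sigma_0$ so that the $o(1)$ terms in each bound total at most $\nu$. This proves the remaining claims. \done

\emph{Remark 1 (choice of gains).} Part (iii) cannot hold for every $K$ allowed in (ii). If $\sigma$ is fixed and $k\to\infty$, then \eqref{V} forces $\limsup_t|\hat W(t)|\to0$, so nothing is learned. Some coupling of the gains, such as \eqref{gains}, is thus unavoidable. We make no learning claim for the opposite limit, $\sigma\to0$ with $K$ fixed. The weight bound and the tracking radius derived in \cite{source} diverge in that limit.

\emph{Remark 2 (twins and remote neurons).} The equation $GW^\circ=b$ reads $W^\circ=\av{\Phi\Lambda^{-1}(H_0-\Phi^TW^\circ)}$. Twins with $s_j(z)=c\,s_l(z)$ therefore have $W^\circ_j=cW^\circ_l$ whatever their ideal values are, which is why local sets exclude pairs of twins. Their combined weight is still learned. Let $\zeta$ contain one neuron from each class of twins, counting a neuron without twins as a class. Then $\Phi^TE=\Phi_\zeta^TE'$, where $E'$ lists the weighted sums of $E$ over the classes, and \eqref{three} gives $|E'|\le\delta/\sqrt{\gamma_\zeta}$. In particular, the weight error of every neuron without twins is at most $\delta/\sqrt{\gamma_\zeta}+\Delta$, with no term for remote neurons.

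\emph{Remark 3 (the compact set).} The hypothesis $\chi\in\Omega$ is compatible with \eqref{gains}. Suppose that $m_1,m_2$ are global bounds, as they can be chosen for revolute joints. Estimate \eqref{r} holds until $\chi$ first leaves $\Omega$, and $F/k\le1$ for small $\sigma$. Then \eqref{diff} bounds $|\chi-z|$ in terms of the initial conditions, independently of $\Omega$ and $\sigma$. If $\Omega$ contains a larger neighborhood of the orbit, $\chi$ never leaves it.

\section{EXAMPLE}
The NN simulated in \cite{source} shows why it helps to avoid splitting the neurons. Its input is reduced to $(q,\dot q)$, so the leader's orbit is
\[
z(t)=0.8\,(\sin t,\ \cos t,\ \cos t,\ -\sin t).
\]
There are four nodes per coordinate in $[-1.2,1.2]$, which we take to be $\pm0.4$ and $\pm1.2$, and the common width is $0.8$. For a common width, neurons $j$ and $l$ are twins exactly when $(\mu_j-\mu_l)^Tz(t)$ is constant. The class of a center $(x_1,x_2,x_3,x_4)$ is therefore determined by $x_1-x_4$ and $x_2+x_3$, each of which takes seven values. By Lemma \ref{lem}, the $256$ neurons of a joint span a space of dimension exactly $49$ along the orbit.

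For instance, the neurons centered at $(0.4,0.4,1.2,-0.4)$ and $(0.4,1.2,0.4,-0.4)$ are twins, and both reach an activation of about $0.59$. A set that contains both is not PE along $z$, and a set that omits one leaves out a strongly active neuron. This NN thus has no splitting into a PE part and a negligible part. The arguments for \eqref{ident} and Remark 2 do not need one.

\section{CONCLUSION}
The tracking and learning theorem of \cite{source} has been proved from an energy estimate, an integration by parts and a quadratic identity. When the NN input stays in a compact set and the gains satisfy \eqref{gains}, the whole weight vector converges exponentially to a small neighborhood of a ridge regression fit along the leader's orbit. Identification by the current and the averaged weights follows without excitation. Individual weights are then estimated from the linear independence of Gaussians along the orbit, which fails only for twins.

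\end{document}
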